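# Dynamic Factor Models with Infinite-Dimensional Factor Space: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forni, Hallin, Lippi and Zaffaroni proposed a one-sided estimator for the Generalized Dynamic Factor Model and stated its consistency at rate $\max(n^{-1/2},(B_T\log B_T/T)^{1/2})$. We derive this rate from one moment bound and one elementary matrix lemma, the latter applied twice. Their results on spectra, autocovariances and autoregressive filters are obtained in full, with four moments and without separation of the dynamic eigenvalues. Their results on loadings and shocks rest on a boundedness claim that does not follow from their assumptions, and we show by example that these results are false without it. We prove them under a weaker form of that claim. It holds automatically when $n$ grows at most at an explicit polynomial rate, and for all $n$ and $T$ once exploding filters are discarded.

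JEL subject classification: C32, C38.

Key words and phrases: Generalized dynamic factor models. Dynamic principal components. Singular autoregressions. Consistency rates.

## 1 Introduction

This paper gives a short proof of the consistency theorem of Forni, Hallin, Lippi and Zaffaroni (2014), henceforth FHLZ, that is, of their Propositions 6 through 11. Our numbering and comments refer to that manuscript. A later version appeared as Forni et al. (2017).

In the Generalized Dynamic Factor Model of Forni et al. (2000), each observed series is the sum of a common and an idiosyncratic component:

$$x_{it}=\chi_{it}+\xi_{it}=\mathbf b_i(L)\mathbf u_t+\xi_{it},\qquad i\in\mathbb N,\ t\in\mathbb Z, \tag{1.1}$$

where $\mathbf u_t$ is a $q$-dimensional white noise. Forni et al. (2015) show that, for generic rational filters, any $q+1$ common components satisfy a finite autoregression driven by $\mathbf u_t$. A block-diagonal filter $\mathbf A(L)$ therefore turns (1.1) into a static factor model. The FHLZ estimator has three steps:

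(i) estimate the spectral density of the $x$'s with a lag window of size $B_T$ and retain its first $q$ principal components;

(ii) transform back to autocovariances and solve the Yule–Walker equations in each block, obtaining $\hat{\mathbf A}(L)$;

(iii) take the first $q$ ordinary principal components of $\hat{\mathbf A}(L)\mathbf x_t$.

With $n$ series and $T$ observations, the theorem says that all the resulting estimators converge at rate

$$\zeta=\zeta_{nT}=\max(n^{-1/2},\tau_T),\qquad \tau_T=(B_T\log B_T/T)^{1/2}. \tag{1.2}$$

FHLZ start from a uniform convergence theorem for spectral estimators (Wu and Zaffaroni, 2018) and follow the sample eigenvectors through eleven lemmas. The closest later works are Barigozzi and Hallin (2020) and Barigozzi, Cho and Owens (2024). They obtain rates that are uniform over the cross-section, under conditions linking $n$, $T$ and the tails of the shocks, by combining high-dimensional concentration bounds with the Davis–Kahan theorem of Yu et al. (2015). Barigozzi, Hallin, Luciani and Zaffaroni (2024) develop a distribution theory. Gersing (2024) gives simple proofs for a different estimator in a finite-dimensional model.

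Our argument never compares dynamic eigenvectors with their population counterparts. It factors the common spectrum through the transfer function, and a deterministic lemma bounds the error in each row of the estimated factor by the error in the same row of the input matrix. Such bounds can be averaged over the cross-section, so the lemma serves again in step (iii). The spectral bound is also proved directly. Beyond elementary inequalities, we use only those of Weyl, Burkholder and Hanson–Wright, and no result of FHLZ.

Several ingredients are known. Identity (3.5) is the rotation identity of static factor analysis (Bai and Ng, 2002, 2020; Bai, 2003). The argument reducing the rotation to a sign matrix is in Forni et al. (2009) and in FHLZ. The Hanson–Wright inequality has been applied to spectral estimators by Sun et al. (2018) and, with frequency-free matrix norms as here, by Lamperski (2023). We apply it after symmetrization, so that four moments suffice.

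The theorem needs one correction. Step (iii) uses all the estimated filters at once, and a single nearly singular Yule–Walker system can ruin it. FHLZ exclude this by an assertion inside the proof of their Lemma 11. We isolate a weaker form of that assertion as condition (B), and prove their Propositions 10 and 11 under it. We do not prove them without it, because they are then false: Section 4 gives a model satisfying all their assumptions in which loadings and shocks are estimated inconsistently.

Section 2 lists the assumptions, Section 3 contains the consistency results, Section 4 the counterexample, and Section 5 concludes. The three longer proofs are in the Appendix.

## 2 Assumptions

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$ for the spectral, Frobenius and $L^r$ norms, and $^*$ for the conjugate transpose. The positive constants $C$ and $c$ may change from line to line, but never depend on $n$, $T$, the frequency or a cross-sectional index. Throughout, $n$ and $T$ are large.

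### 2.1 The two components

**Assumption 1** *The vectors $\mathbf s_t=(\mathbf u_t'\ \eta_{1t}\ \eta_{2t}\cdots)'$ are i.i.d. with zero mean and identity covariance, and $\sup_j\|s_{jt}\|_p<\infty$ for some $p\ge4$. Moreover,*

$$\chi_{it}=\sum_{a\ge0}\mathbf b_{i,a}\mathbf u_{t-a},\qquad \xi_{it}=\sum_{a\ge0}\sum_{j\ge1}\beta_{ij,a}\eta_{j,t-a},$$

*where $\|\mathbf b_{i,a}\|+\sum_j|\beta_{ij,a}|+\sum_j|\beta_{ji,a}|\le C\rho^a$ for some $\rho\in(0,1)$.*

This follows from Assumptions 1, 2, 4 and 8 of FHLZ. Indeed, their rational filters are analytic and uniformly bounded on a disc of radius greater than one, so Cauchy's estimate gives the bound on $\mathbf b_{i,a}$. The coordinates of $\mathbf s_t$ need not be independent.

Let $\boldsymbol\Sigma^x(\theta)=(\sigma^x_{ij}(\theta))$ be the spectral density of $\mathbf x_t=(x_{1t}\cdots x_{nt})'$, let $\gamma^x_{ij,\ell}=\mathrm E\,x_{it}x_{j,t-\ell}$, and use the same notation for $\chi$ and $\xi$. All these covariances are $O(\rho^{|\ell|})$, so the cross-spectra and their derivatives are uniformly bounded. The spectral norm of a matrix is at most the geometric mean of its largest absolute row and column sums, so $\|(\beta_{ij,a})_{i,j}\|\le C\rho^a$. Hence

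$$\boldsymbol\Sigma^x(\theta)=\mathbf G(\theta)\mathbf G(\theta)^*+\boldsymbol\Sigma^\xi(\theta),\qquad \|\boldsymbol\Sigma^\xi(\theta)\|\le C, \tag{2.1}$$

where $\mathbf G\mathbf G^*=\boldsymbol\Sigma^\chi$ and the $n\times q$ matrix $\mathbf G(\theta)$ has the bounded rows $(2\pi)^{-1/2}\mathbf b_i(e^{-\imath\theta})$.

**Assumption 2** *For some $c_0>0$, all large $n$ and all $\theta$, the $q$-th largest eigenvalue of $\boldsymbol\Sigma^\chi(\theta)$ is at least $c_0n$.*

This is the last inequality in Assumption 3 of FHLZ. The others are not needed.

### 2.2 The blockwise autoregression

As in FHLZ, let $n=m(q+1)$ and split the series into $m$ consecutive blocks $\mathbf x^k_t=\boldsymbol\chi^k_t+\boldsymbol\xi^k_t$. Let $\mathbf X^k_t$ stack $\mathbf x^k_{t-1},\dots,\mathbf x^k_{t-S}$, let $\mathbf X^{\chi,k}_t$ be its common component, and put

$$\mathbf B_k=\mathrm E\,\boldsymbol\chi^k_t(\mathbf X^{\chi,k}_t)',\qquad \mathbf C_{jk}=\mathrm E\,\mathbf X^{\chi,j}_t(\mathbf X^{\chi,k}_t)'.$$

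**Assumption 3** *For a fixed $S$ and every $k$, there are matrices $\mathbf A^{[k]}$ and $\mathbf R^k$ such that $\boldsymbol\chi^k_t=\mathbf A^{[k]}\mathbf X^{\chi,k}_t+\mathbf R^k\mathbf u_t$. Moreover, $\det\mathbf C_{kk}\ge c$.*

This is contained in Assumptions 5 and 7 of FHLZ. Since $\mathbf u_t$ is orthogonal to the past and all covariances are bounded,

$$\mathbf A^{[k]}=\mathbf B_k\mathbf C_{kk}^{-1},\qquad \|\mathbf C_{kk}^{-1}\|+\|\mathbf A^{[k]}\|\le C. \tag{2.2}$$

Stacking the vectors $\mathbf Z^k_t=\mathbf x^k_t-\mathbf A^{[k]}\mathbf X^k_t$ gives the static model

$$\mathbf Z_t=\mathbf A(L)\mathbf x_t=\mathbf R\mathbf u_t+\boldsymbol\Phi_t,\qquad \|\mathrm E\,\boldsymbol\Phi_t\boldsymbol\Phi_t'\|\le C. \tag{2.3}$$

Here $\mathbf R$ has the bounded rows $\mathbf b_{i,0}$, and $\boldsymbol\Phi_t=\mathbf A(L)\boldsymbol\xi_t$ is orthogonal to $\mathbf u_t$. The bound follows from (2.1), because the coefficients of $\mathbf A(L)$ are block-diagonal with bounded blocks.

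**Assumption 4** *For large $n$, the eigenvalues $\mu_1\ge\dots\ge\mu_q$ of $\mathbf R'\mathbf R$ satisfy $\mu_f-\mu_{f+1}\ge c_0n$ for $f=1,\dots,q$, where $\mu_{q+1}=0$.*

This follows from Assumption 6 of FHLZ. After an orthogonal change of coordinates, $\mathbf R\mathbf u_t=\mathcal R\mathbf v_t$ with $\mathcal R'\mathcal R=\mathrm{diag}(\mu_1,\dots,\mu_q)$. The rows $\mathcal R_i$ and the shocks $\mathbf v_t$ are the targets of step (iii).

## 3 Estimation: consistency and rates

Assumptions 1 through 5 are in force in this section. Limits are taken as $n,T\to\infty$, with no relation between the two unless one is stated.

### 3.1 Estimation of $\boldsymbol\Sigma^x(\theta)$

The lag-window estimator

$$\hat{\boldsymbol\Sigma}^x(\theta)=\frac1{2\pi T}\sum_{t,s=1}^TK\Big(\frac{t-s}{B_T}\Big)e^{-\imath(t-s)\theta}\,\mathbf x_t\mathbf x_s' \tag{3.1}$$

is computed at the frequencies $\theta_h=\pi h/B_T$, $|h|\le B_T$.

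**Assumption 5** *The kernel $K$ is even, bounded and supported on $[-1,1]$, and $|K(y)-1|\le C|y|^\kappa$ for some $\kappa>0$. Moreover, $cT^{\underline\delta}\le B_T\le CT^\delta$, where $\max\{1/3,\,1/(2\kappa+1)\}<\underline\delta<\delta<1$.*

This is part of Assumptions 9 and 10 of FHLZ. Their text prints $\delta(2\kappa+1)>1$, but their bias calculation requires the lower exponent $\underline\delta$, and we read it that way. For $\kappa\ge1$, which includes the Bartlett kernel, the two readings coincide.

**Proposition 1** (FHLZ, Proposition 6) *For all $i$ and $j$:*

*(i) for all lags $r$ and $s$, $\ \big\|T^{-1}\sum_{t=1}^T(x_{i,t-r}x_{j,t-s}-\mathrm E\,x_{i,t-r}x_{j,t-s})\big\|_{p/2}\le CT^{-1/2}$;*

*(ii) $\max_h|\hat\sigma^x_{ij}(\theta_h)-\sigma^x_{ij}(\theta_h)|\le U+U'$, where $\|U\|_{p/2}\le CT^{-1/2}$ and $\|U'\|_p\le C\tau_T$. In particular, the mean square of this maximum is at most $C\tau_T^2$.*

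The proof is in Appendix A.

Call a random variable $Y\ge0$ *small* if $Y\le U+U'$ for some $U,U'\ge0$ with $\|U\|_{p/2}\le CT^{-1/2}$ and $\|U'\|_p\le C\zeta$. A sum of boundedly many small variables is small. So is the quadratic mean $(N^{-1}\sum_{j\le N}Y_j^2)^{1/2}$ of any number of them, by Minkowski's inequality in $L^{p/4}$ and $L^{p/2}$.

For a small $Y$ and a fixed $c_1>0$,

$$\mathrm EY^2\le C\zeta^2,\qquad \mathrm E\,Y^2\mathbf 1\{Y>c_1\}\le C\nu,\qquad\text{where }\ \nu=T^{-p/4}+\zeta^p\le C\zeta^3. \tag{3.2}$$

Indeed, $Y>c_1$ implies $\max(U,U')\ge Y/2>c_1/2$, hence $Y^2\le C(U^{p/2}+U'^p)$. The bound on $\nu$ holds because $B_T\ge cT^{1/3}$ gives $\zeta\ge cT^{-1/3}$.

### 3.2 Estimation of the common spectrum and autocovariances

For an $n\times n$ Hermitian matrix $\mathbf H$, let the diagonal matrix $\hat{\boldsymbol\Lambda}$ hold its $q$ largest eigenvalues in decreasing order, and let $\hat{\mathbf P}$ hold corresponding orthonormal eigenvectors. When these eigenvalues are positive, put

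$$\hat{\mathbf G}=\hat{\mathbf P}\hat{\boldsymbol\Lambda}^{1/2},\qquad \mathbf V=\hat{\mathbf P}\hat{\boldsymbol\Lambda}^{-1/2}.$$

**Lemma 1** *Let $\mathbf H=\mathbf G\mathbf G^*+\mathbf N$, where $\mathbf G$ is $n\times q$, its rows satisfy $\|\mathbf g_i\|\le C$, and $\mathbf G^*\mathbf G\ge c_0n\mathbf I_q$. Put $\epsilon_i=(n^{-1}\sum_j|N_{ij}|^2)^{1/2}$ and $\epsilon=(n^{-1}\sum_i\epsilon_i^2)^{1/2}$, and suppose that $\epsilon\le c_0/3$.*

*(i) The rows $\hat{\mathbf g}_i$ of $\hat{\mathbf G}$ satisfy*

$$|\hat{\mathbf g}_i\hat{\mathbf g}_j^*-\mathbf g_i\mathbf g_j^*|\le C(\epsilon+\epsilon_i+\epsilon_j+\epsilon_i\epsilon_j). \tag{3.3}$$

*(ii) Suppose also that all matrices are real and that $\mathbf G'\mathbf G=\mathrm{diag}(\mu_1,\dots,\mu_q)$, with $\mu_f-\mu_{f+1}\ge c_0n$. Then there is a diagonal matrix $\mathbf W$ with diagonal entries $\pm1$ such that $\|\hat{\mathbf g}_i-\mathbf g_i\mathbf W\|\le C(\epsilon+\epsilon_i)$ and, for all $\mathbf v\in\mathbb R^q$ and $\mathbf y\in\mathbb R^n$,*

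$$\|\mathbf V'(\mathbf G\mathbf v+\mathbf y)-\mathbf W\mathbf v\|\le C\Big(\epsilon\|\mathbf v\|+\frac{\|\mathbf G'\mathbf y\|}n+\frac{\epsilon\|\mathbf y\|}{\sqrt n}\Big). \tag{3.4}$$

PROOF. By Weyl's inequality, the ordered eigenvalues of $\mathbf H$ and $\mathbf G\mathbf G^*$ differ by at most $\|\mathbf N\|\le\|\mathbf N\|_F=n\epsilon$. Thus $\hat\lambda_q\ge2c_0n/3$ and $\|\mathbf V\|\le Cn^{-1/2}$, and the $q\times q$ matrix $\mathbf O=\mathbf G^*\mathbf V$ is bounded. Now

$$\hat{\mathbf G}=\mathbf V\hat{\boldsymbol\Lambda}=\mathbf H\mathbf V=\mathbf G\mathbf O+\mathbf N\mathbf V. \tag{3.5}$$

Row $i$ of (3.5) gives $\|\hat{\mathbf g}_i-\mathbf g_i\mathbf O\|\le C\epsilon_i$. Multiplying (3.5) on the left by $\mathbf V^*$ gives $\mathbf I_q=\mathbf O^*\mathbf O+\mathbf V^*\mathbf N\mathbf V$. Since $\mathbf O$ is square, $\|\mathbf O\mathbf O^*-\mathbf I_q\|=\|\mathbf O^*\mathbf O-\mathbf I_q\|\le C\epsilon$. These two bounds prove (i).

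For (ii), multiply (3.5) on the left by $\mathbf G'$ instead. Entry $(f,l)$ reads

$$O_{fl}(\hat\lambda_l-\mu_f)=(\mathbf G'\mathbf N\mathbf V)_{fl},$$

and the right-hand side is at most $Cn\epsilon$ in modulus. For $f\ne l$ we have $|\hat\lambda_l-\mu_f|\ge2c_0n/3$, so $|O_{fl}|\le C\epsilon$. It follows that $|O_{ff}^2-1|\le C\epsilon$. Hence $\|\mathbf O-\mathbf W\|\le C\epsilon$ for a sign matrix $\mathbf W$, which gives the bound on the rows. Finally, (3.4) follows from $\mathbf V'\mathbf G=\mathbf O'$ and from $\mathbf V'\mathbf y=\hat{\boldsymbol\Lambda}^{-1}(\mathbf O'\mathbf G'\mathbf y+\mathbf V'\mathbf N\mathbf y)$, which is (3.5) again. □

The estimator of the common spectrum is $\hat{\boldsymbol\Sigma}^\chi(\theta_h)=\hat{\mathbf P}\hat{\boldsymbol\Lambda}\hat{\mathbf P}^*$, computed from $\mathbf H=\hat{\boldsymbol\Sigma}^x(\theta_h)$, with conjugate eigenvectors chosen at opposite frequencies. The autocovariances are estimated by

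$$\hat\gamma^\chi_{ij,\ell}=\frac\pi{B_T}\sum_{|h|\le B_T}e^{\imath\ell\theta_h}\hat\sigma^\chi_{ij}(\theta_h).$$

**Proposition 2** (FHLZ, Propositions 7 and 8) *For all $i$, $j$ and $\ell$,*

$$\max_h|\hat\sigma^\chi_{ij}(\theta_h)-\sigma^\chi_{ij}(\theta_h)|=O_P(\zeta),\qquad |\hat\gamma^\chi_{ij,\ell}-\gamma^\chi_{ij,\ell}|=O_P(\zeta).$$

PROOF. Define

$$e_i^2=\max_h\frac1n\sum_{j=1}^n|\hat\sigma^x_{ij}(\theta_h)-\sigma^\chi_{ij}(\theta_h)|^2,\qquad \bar e^{\,2}=\frac1n\sum_{i=1}^ne_i^2 .$$

By (2.1), each row of $\boldsymbol\Sigma^\xi(\theta)$ has bounded Euclidean norm. Proposition 1(ii) then shows that $e_i$ and $\bar e$ are small. In particular, the event $\bar e\le c_0/3$ has probability tending to one. On it, (3.3) applies at every $\theta_h$ and bounds the first error by $C(\bar e+e_i+e_j+e_ie_j)$.

The Riemann sum of $e^{\imath\ell\theta}\sigma^\chi_{ij}(\theta)$ over the grid differs from the integral $\gamma^\chi_{ij,\ell}$ by at most $C(1+|\ell|)/B_T$, and $1/B_T\le C\zeta$. On the same event, therefore, simultaneously for all $i$ and $j$,

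$$|\hat\gamma^\chi_{ij,\ell}-\gamma^\chi_{ij,\ell}|\le C\big((1+|\ell|)\zeta+\bar e+e_i+e_j+e_ie_j\big). \tag{3.6}$$

Both claims follow from (3.2). □

### 3.3 Estimation of the autoregressive filters

Form $\hat{\mathbf B}_k$ and $\hat{\mathbf C}_{jk}$ from the $\hat\gamma^\chi_{ij,\ell}$ and set $\hat{\mathbf A}^{[k]}=\hat{\mathbf B}_k\hat{\mathbf C}_{kk}^{-1}$. If $\hat{\mathbf C}_{kk}$ is singular, $\hat{\mathbf A}^{[k]}$ may be given any value. The innovation covariances

$$\boldsymbol\Gamma^\Psi_{jk}=\mathbf R^j(\mathbf R^k)'=\mathrm E\,\boldsymbol\chi^j_t(\boldsymbol\chi^k_t)'-\mathbf A^{[j]}\mathbf C_{jk}(\mathbf A^{[k]})'$$

are estimated by substitution in the last expression.

**Proposition 3** (FHLZ, Proposition 9) *For all $j$ and $k$, both $a_k=\|\hat{\mathbf A}^{[k]}-\mathbf A^{[k]}\|$ and $\|\hat{\boldsymbol\Gamma}^\Psi_{jk}-\boldsymbol\Gamma^\Psi_{jk}\|$ are $O_P(\zeta)$.*

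PROOF. Let $w_k=T^{-1}\sum_{t=1}^T\|\mathbf X^k_t\|^2$ and

$$\Delta_k=\zeta+\bar e+\sum_{i\in\text{block }k}e_i+|w_k-\mathrm Ew_k|.$$

The last term, included for later use, is small by Proposition 1(i). Hence $\Delta_k$ is small.

Call block $k$ *good* if $\Delta_k\le c_1$ and *bad* otherwise, where $c_1\le c_0/3$ is a positive constant. On a good block, (3.6) gives $\|\hat{\mathbf B}_k-\mathbf B_k\|+\|\hat{\mathbf C}_{kk}-\mathbf C_{kk}\|\le C\Delta_k$. By (2.2), we can fix $c_1$, independently of $k$, so that this makes $\hat{\mathbf C}_{kk}$ invertible with $\|\hat{\mathbf C}_{kk}^{-1}\|\le2\|\mathbf C_{kk}^{-1}\|$. The identity

$$\hat{\mathbf A}^{[k]}-\mathbf A^{[k]}=\big[(\hat{\mathbf B}_k-\mathbf B_k)-\mathbf A^{[k]}(\hat{\mathbf C}_{kk}-\mathbf C_{kk})\big]\hat{\mathbf C}_{kk}^{-1}$$

and (3.2) then yield

$$a_k\le C\Delta_k\ \text{ on good blocks},\qquad \mathrm P(\text{block }k\text{ is bad})\le C\nu. \tag{3.7}$$

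This proves the first claim. The second follows because $\hat{\boldsymbol\Gamma}^\Psi_{jk}$ is a polynomial in finitely many estimators with error $O_P(\zeta)$. □

### 3.4 Estimation of the loadings and the shocks

Let $\hat{\mathbf Z}_t$ stack the vectors $\mathbf x^k_t-\hat{\mathbf A}^{[k]}\mathbf X^k_t$, and let $\hat{\boldsymbol\Gamma}^z=T^{-1}\sum_{t=1}^T\hat{\mathbf Z}_t\hat{\mathbf Z}_t'$. As in FHLZ, this uses $S$ presample values; averaging over $t>S$ instead changes nothing below. With $\mathbf H=\hat{\boldsymbol\Gamma}^z$, the estimators are $\hat{\mathcal R}=\hat{\mathbf G}$ and $\hat{\mathbf v}_t=\mathbf V'\hat{\mathbf Z}_t$.

They involve every block, including the bad ones. All we need to know about those is

$$\frac1m\sum_{k=1}^m\|\hat{\mathbf A}^{[k]}\|^6=O_P(1). \tag{B}$$

Just before their display (D.8), FHLZ assert that $\sum_k\|\hat{\mathbf B}_k\|^{16}$ and $\sum_k\|\hat{\mathbf C}_{kk}^{-1}\|^{16}$ are $O_P(m)$. By the Cauchy–Schwarz inequality this implies (B), even with exponent 8. They infer the assertion from the closeness of $\hat{\mathbf C}_{kk}$ to $\mathbf C_{kk}$ on average over $k$, which does not control the inverses.

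**Proposition 4** (FHLZ, Propositions 10 and 11) *If (B) holds, there is a random diagonal matrix $\hat{\mathbf W}$ with diagonal entries $\pm1$ such that, for all $i$ and $t$,*

$$\|\hat{\mathcal R}_i-\mathcal R_i\hat{\mathbf W}\|=O_P(\zeta),\qquad \|\hat{\mathbf v}_t-\hat{\mathbf W}\mathbf v_t\|=O_P(\zeta).$$

The proof, in Appendix B, uses no property of the estimated filters other than (3.7) and (B).

The rate carries over to impulse responses. Under a Cholesky identification with a nonsingular leading block, each structural loading is a smooth function of finitely many products $\mathcal R_i\mathcal R_j'=\mathbf b_{i,0}\mathbf b_{j,0}'$. Each coefficient of a block of $\mathbf A(L)^{-1}$ is a polynomial in the entries of $\mathbf A^{[k]}$.

Condition (B) need not be assumed in either of the following cases.

**Proposition 5** *(i) If $n=o\big(\min\{T^{p/4},\tau_T^{-p}\}\big)$, then (B) holds.*

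*(ii) Let $M_{nT}\to\infty$ with $M_{nT}=O(\zeta^{-1/2})$, and replace $\hat{\mathbf A}^{[k]}$ by zero whenever its norm exceeds $M_{nT}$. Then the conclusions of Propositions 3 and 4 hold with no restriction on $n$ and $T$.*

PROOF. On good blocks, $\|\hat{\mathbf A}^{[k]}\|\le C$. In case (i), $n\nu\to0$, so by (3.7) all blocks are good with probability tending to one. In case (ii), good blocks are left unchanged once $M_{nT}>C$, so (3.7) still holds. Moreover, $\mathrm E\|\hat{\mathbf A}^{[k]}\|^6\le C+CM_{nT}^6\nu\le C$, which gives (B). □

With $p>4$, as in FHLZ, and $B_T=O(\sqrt T)$, part (i) covers $n=O(T)$. If Assumption 1 holds for every $p$, as it does for Gaussian shocks, part (i) covers every admissible bandwidth and every polynomial growth of $n$.

## 4 A counterexample

Take $q=1$. Let the $u_t$ be independent, equal to $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$, and put

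$$\chi_{it}=u_t+\alpha_iu_{t-1},\qquad (\alpha_1,\alpha_2)=(0,1),\qquad (\alpha_{2k-1},\alpha_{2k})=\Big(\frac1k,\,1+\frac1k\Big)\ \text{ for }k\ge2 .$$

Call block $k$ *noisy* if $k\in\{2^4,3^4,4^4,\dots\}$. For such $k$, put $r_k=k^{-2/3}$ and $\xi_{2k-1,t}=u_t\varepsilon_{kt}$. The $\varepsilon_{kt}$ are independent of each other and of the $u$'s, and uniform on the six points $\pm r_k$, $\pm(r_k-1)$, $\pm(r_k-2)$. All other idiosyncratic components are zero.

Assumptions 1 through 8 of FHLZ hold, with $S=1$:

(a) The variables $u_t$ and $\eta_{2k-1,t}=u_t\varepsilon_{kt}/\|\varepsilon_{kt}\|_2$ are uniformly bounded, centered, orthonormal and i.i.d. over time. The unused $\eta$'s can be independent signs. The coefficients $\beta$ are diagonal, bounded, and zero at positive lags.

(b) The $\alpha_i$ are bounded and distinct. Any two common components at time $t-1$ are thus an invertible transform of $(u_{t-1},u_{t-2})$. Each pair therefore has a unique first-order autoregression, with loadings $(1\ 1)'$. Also $\det\mathbf C_{kk}=1$ and $\mathbf R'\mathbf R=n$.

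(c) The two transfer functions in a block differ by $e^{-\imath\theta}$, so their squared moduli sum to at least $1/2$. The nonzero eigenvalue of $\boldsymbol\Sigma^\chi(\theta)$ thus lies between $cn$ and $Cn$.

**Proposition 6** *In this model, take any kernel and bandwidth satisfying Assumption 5, and let $T\to\infty$ with $n=2m\ge2\cdot7^{4T}$. Whatever values are assigned to $\hat{\mathbf A}^{[k]}$ on singular blocks, the FHLZ estimators satisfy*

$$|\hat{\mathcal R}_1|\le\frac{\sqrt3}2+o_P(1),\qquad \liminf\,\mathrm P\Big(\min_\pm|\hat v_t\pm v_t|>1\Big)\ge\frac18\quad\text{for each fixed }t,$$

*although $|\mathcal R_1|=1$.*

The proof is in Appendix C. In one of the many noisy blocks, the noise almost cancels the common component as the lag window sees it. The filter fitted to that block is so large that it distorts the principal components of the whole panel.

## 5 Conclusions

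Both principal component steps of the one-sided estimator are governed by identity (3.5). The Yule–Walker step between them is Lipschitz on good blocks, and one application of Hölder's inequality handles the others. With Proposition 1, this gives all the rates stated by FHLZ.

For loadings and shocks, some control of the bad blocks is indispensable. It is automatic in the range of Proposition 5(i) and can always be enforced by discarding very large filters. We leave open whether the unmodified estimator attains the rate, without assuming (B), for $n$ between that range and the exponential range of Proposition 6.

## Appendix

### A Proof of Proposition 1

We use two standard inequalities. For martingale differences $d_t$ and $r\ge2$, the inequalities of Burkholder (1973) and Minkowski give

$$\Big\|\sum_td_t\Big\|_r\le C_r\Big(\sum_t\|d_t\|_r^2\Big)^{1/2}. \tag{A.1}$$

For a vector $\boldsymbol\varepsilon$ of independent symmetric signs and a real matrix $\mathbf M$ with zero diagonal, the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) states that

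$$\mathrm P(|\boldsymbol\varepsilon'\mathbf M\boldsymbol\varepsilon|>y)\le2\exp\big(-c\min\{y^2/\|\mathbf M\|_F^2,\ y/\|\mathbf M\|\}\big),\qquad y>0. \tag{A.2}$$

*Bias.* Uniformly in $\theta$,

$$|\mathrm E\hat\sigma^x_{ij}(\theta)-\sigma^x_{ij}(\theta)|\le C\sum_\ell\big(|\ell/B_T|^\kappa+|\ell|/T\big)\rho^{|\ell|}\le C(B_T^{-\kappa}+T^{-1})\le C\tau_T,$$

since $B_T^{2\kappa+1}\ge cT$. This term goes into $U'$, and it remains to bound centered statistics.

*Reduction.* Write $x_{it}=\sum_a\rho^aX^{(i,a)}_{t-a}$, where $X^{(i,a)}_t$ is a linear function of $\mathbf s_t$ with $\|X^{(i,a)}_t\|_p\le C$. Both statistics are bilinear in the two series, and $\sum_{a,b}\rho^{a+b}<\infty$. By Minkowski's inequality, it suffices to treat the series $X_{t-a}$ and $Y_{t-b}$, with constants independent of $a$ and $b$, where the pairs $(X_t,Y_t)$ are i.i.d., centered and bounded in $L^p$.

The centered products $X_{t-a}Y_{t-b}-\mathrm EX_{t-a}Y_{t-b}$ are martingale differences bounded in $L^{p/2}$. Thus (A.1) proves (i).

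For (ii), shift the summation indices in (3.1). Up to a factor of modulus $(2\pi T)^{-1}$, the centered estimator equals

$$\sum_tk_{tt}(X_tY_t-\mathrm EX_tY_t)+Q(\theta),\qquad Q(\theta)=\sum_{t\ne s}k_{ts}e^{-\imath(t-s)\theta}X_tY_s .$$

The deterministic array $(k_{ts})$ is bounded, has at most $T$ nonzero rows, and has at most $2B_T+1$ nonzero entries in each row and column. The first sum does not depend on $\theta$ and has $L^{p/2}$ norm at most $C\sqrt T$ by (A.1). It supplies $U$. We are left to show that

$$\big\|\max_h|Q(\theta_h)|\big\|_p\le C(TB_T\log B_T)^{1/2}. \tag{A.3}$$

*Symmetrization.* Subtract from the sequence $(X_t,Y_t)$ an independent copy of it. Since only terms with $t\ne s$ occur, the original $Q(\theta)$ is the conditional expectation of the new one. By Jensen's inequality, we may therefore assume that each pair $(X_t,Y_t)$ is symmetric. We may then multiply it by an independent sign $\varepsilon_t$ without changing its law. This gives $Q(\theta)=\boldsymbol\varepsilon'\mathbf M(\theta)\boldsymbol\varepsilon$, where

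$$M_{ts}(\theta)=e^{-\imath t\theta}M_{ts}e^{\imath s\theta},\qquad M_{ts}=k_{ts}X_tY_s\mathbf 1\{t\ne s\}.$$

The matrix $\mathbf M(\theta)$ is unitarily equivalent to $\mathbf M$, so its two norms do not depend on $\theta$. They also dominate the norms of its real and imaginary parts. Condition on the $X$'s and $Y$'s, apply (A.2) to both parts, take a union bound over $h$, and integrate the tail. This gives

$$\big(\mathrm E_{\boldsymbol\varepsilon}\max_h|Q(\theta_h)|^p\big)^{1/p}\le C\big(\|\mathbf M\|_F\sqrt{\log B_T}+\|\mathbf M\|\log B_T\big).$$

*Counting.* By independence, $\|M_{ts}\|_p\le C$. Now $\|\mathbf M\|_F^2$ is a sum of at most $CTB_T$ terms, each bounded in $L^{p/2}$. Likewise,

$$\|\mathbf M\|^4\le\mathrm{tr}\big((\mathbf M\mathbf M')^2\big)=\sum_{t,s,t',s'}M_{ts}M_{t's}M_{t's'}M_{ts'},$$

and this sum has at most $CTB_T^3$ nonzero terms, each bounded in $L^{p/4}$. The left-hand side of (A.3) is thus at most

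$$C(TB_T\log B_T)^{1/2}+C(TB_T^3)^{1/4}\log B_T .$$

The first term dominates, because $B_T\log^2B_T\le CT$. □

### B Proof of Proposition 4

*The filters.* We have $1+w_k\le C+\Delta_k$. On a good block, (3.7) gives $a_k^2(1+w_k)\le C\Delta_k^2$. On a bad block, $(1+w_k)^{3/2}\le C\Delta_k^2$. By Hölder's inequality,

$$\frac1m\sum_ka_k^2(1+w_k)\le\frac Cm\sum_k\Delta_k^2+C\Big(\frac1m\sum_ka_k^6\Big)^{1/3}\Big(\frac1m\sum_k\Delta_k^2\mathbf 1\{\Delta_k>c_1\}\Big)^{2/3}.$$

By (3.2), (B) and (2.2), the three averages on the right are $O_P(\zeta^2)$, $O_P(1)$ and $O_P(\zeta^3)$. Hence

$$\frac1m\sum_ka_k^2(1+w_k)=O_P(\zeta^2). \tag{B.1}$$

*The loadings.* Let $\mathbf D_t=\hat{\mathbf Z}_t-\mathbf Z_t$, so that $|D_{it}|\le a_k\|\mathbf X^k_t\|$ for $i$ in block $k$. Let $\mathbf F=T^{-1}\sum_t\mathbf Z_t\mathbf Z_t'-\mathcal R\mathcal R'$, and put

$$d_i^2=\frac1T\sum_tD_{it}^2,\qquad z_i^2=\frac1T\sum_tZ_{it}^2,\qquad f_i^2=\frac1n\sum_jF_{ij}^2 .$$

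Write $\bar d$, $\bar z$, $\bar f$ for the quadratic means over $i$. For each fixed $i$:

(a) $d_i$ and $\bar d$ are $O_P(\zeta)$, by $d_i^2\le a_k^2w_k$, (3.7) and (B.1).

(b) $z_i$ and $\bar z$ are $O_P(1)$, since $\mathrm Ez_i^2\le C$.

(c) $f_i$ and $\bar f$ are $O_P(\zeta)$. Indeed, the rows of $\mathrm E\mathbf F=\mathrm E\boldsymbol\Phi_t\boldsymbol\Phi_t'$ have bounded norm by (2.3), and $\mathrm{var}\,F_{ij}\le C/T$ by Proposition 1(i) and (2.2). Thus $\mathrm Ef_i^2\le C(n^{-1}+T^{-1})$.

Apply Lemma 1(ii) with $\mathbf H=\hat{\boldsymbol\Gamma}^z$ and $\mathbf G=\mathcal R$. The Cauchy–Schwarz inequality gives $|N_{ij}|\le d_iz_j+z_id_j+d_id_j+|F_{ij}|$, so that

$$\epsilon_i\le d_i\bar z+z_i\bar d+d_i\bar d+f_i=O_P(\zeta),\qquad \epsilon\le2\bar d\bar z+\bar d^{\,2}+\bar f=O_P(\zeta).$$

The lemma therefore applies with probability tending to one and gives the claim for $\hat{\mathcal R}_i$.

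*The shocks.* We have $\hat{\mathbf Z}_t=\mathcal R\mathbf v_t+\mathbf y$ with $\mathbf y=\boldsymbol\Phi_t+\mathbf D_t$, and $\mathrm E\|\mathbf v_t\|^2=q$. By (3.4), it suffices to check that $\|\mathcal R'\mathbf y\|/n=O_P(\zeta)$ and $\|\mathbf y\|^2/n=O_P(1)$.

For $\boldsymbol\Phi_t$, both follow from (2.3), which gives $\mathrm E\|\mathcal R'\boldsymbol\Phi_t\|^2+\mathrm E\|\boldsymbol\Phi_t\|^2\le Cn$. For $\mathbf D_t$, use the Cauchy–Schwarz inequality and $\mathrm E\|\mathbf X^k_t\|^4\le C$, together with (B.1) and (B) respectively:

$$\frac{\|\mathcal R'\mathbf D_t\|}n\le\frac Cm\sum_ka_k\|\mathbf X^k_t\|=O_P(\zeta),\qquad \frac{\|\mathbf D_t\|^2}n\le\frac1m\sum_ka_k^2\|\mathbf X^k_t\|^2=O_P(1).\qquad\square$$

### C Proof of Proposition 6

Each of the following steps holds with probability tending to one.

*A sequence invisible to the lag window.* We use the pigeonhole argument of Siegel's lemma. The set $\mathcal T=\{1\le t<T:u_t\ne0\}$ has at least $T/3$ elements. For $\omega\in\{0,1\}^{\mathcal T}$, consider the sums

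$$\frac12\sum_{t\in\mathcal T,\ 1\le t-\ell\le T}\omega_tu_tu_{t-\ell-j},\qquad |\ell|\le B_T,\quad j=0,1 .$$

They are integers in $[-T,T]$, and $2^{T/3}>(2T+1)^{4B_T+2}$ for large $T$. Two different vectors therefore give the same sums. Their difference is a nonzero $\omega\in\{-1,0,1\}^{\mathcal T}$, depending only on the $u$'s, for which all the sums vanish. Extend $\omega$ by zero and put $y_t=\omega_tu_t$. The lag-window cross-spectrum of $y$ with every $\chi_j$ is then identically zero.

*A block that contains it.* Given the $u$'s, each noisy block independently satisfies $\varepsilon_{kt}=r_k-1+\omega_t$ for all $1\le t\le T$ with probability $6^{-T}$. At least $7^T/2-1$ noisy blocks have $m/16<k\le m$, so one of them does. For this $k$ we have $r_k\asymp n^{-2/3}$ and

$$x_{2k-1,t}=r_kx_{1t}+y_t+u_{t-1}/k,\qquad x_{2k,t}=x_{2t}+u_{t-1}/k,\qquad 1\le t\le T. \tag{C.1}$$

*Its filter explodes.* Use the notation of Lemma 1 with $\mathbf H=\hat{\boldsymbol\Sigma}^x(\theta_h)$, on the event $\bar e\le c_0/3$. All series are uniformly bounded, so all lag-window cross-spectra are $O(T)$. Since $\|\mathbf V\|\le Cn^{-1/2}$, we get, uniformly in $i$ and $h$,

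$$\hat g_i=\sum_j\hat\sigma^x_{ij}V_j=O(T),\qquad V_i=\hat g_i/\hat\lambda_1=O(T/n).$$

The cross-spectrum of $y$ with $x_j$ vanishes except for at most $n^{1/4}$ indices $j$. Substituting (C.1) in the sum for $\hat g_i$ therefore gives

$$\hat g_{2k-1}=r_k\hat g_1+O(T^2n^{-3/4}),\qquad \hat g_{2k}=\hat g_2+O(T^2/n).$$

Let $\mathbf Q=\mathrm{diag}(r_k^{-1},1)$. It follows that $\mathbf Q\hat{\mathbf B}_k\mathbf Q-\hat{\mathbf B}_1$ and $\mathbf Q\hat{\mathbf C}_{kk}\mathbf Q-\hat{\mathbf C}_{11}$ are $O(T^3n^{-1/12})=o(1)$. By Proposition 2, applied to the first block, $\hat{\mathbf C}_{kk}$ is nonsingular and

$$\mathbf Q\hat{\mathbf A}^{[k]}\mathbf Q^{-1}\ \to_P\ \mathbf A^{[1]}=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$

Thus $r_k\hat A^{[k]}_{21}\to_P1$ and $\hat A^{[k]}_{22}\to_P0$. At a date $t$ with $\omega_t\ne0$, (C.1) gives $r_k|\hat Z_{2k,t+1}|\to_P\sqrt2$. The largest eigenvalue $\hat\lambda^z$ of $\hat{\boldsymbol\Gamma}^z$ is at least any diagonal entry, so $\hat\lambda^z\ge cn^{4/3}/T$.

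*Inconsistency.* Let $J=\{t\le T:u_{t-1}=u_{t-2}=0\}$. For $t\in J$ the whole vector $\mathbf x_{t-1}$ vanishes. Then $\hat{\mathbf Z}_t=\mathbf x_t$, whatever the estimated filters are, and

$$\hat v_t^2\le\|\mathbf x_t\|^2/\hat\lambda^z\le CTn^{-1/3}\to0 .$$

For fixed $t$, the event $\{t\in J,\ u_t\ne0\}$ has probability $1/8$, and on it $|v_t|=\sqrt2$. This proves the claim about the shocks.

Finally, $\hat{\mathcal R}_1=T^{-1}\sum_t\hat Z_{1t}\hat v_t$ and $T^{-1}\sum_t\hat v_t^2=1$. By Proposition 3 and the boundedness of the data, $\hat Z_{1t}=u_t+o_P(1)$ uniformly in $t$. The dates in $J$ contribute $o_P(1)$ to $\hat{\mathcal R}_1$. The Cauchy–Schwarz inequality and the law of large numbers then give

$$|\hat{\mathcal R}_1|\le\Big(\frac1T\sum_{1\le t\le T,\ t\notin J}u_t^2\Big)^{1/2}+o_P(1)=\frac{\sqrt3}2+o_P(1).\qquad\square$$
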